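\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\def\KL{\mathrm{KL}}
\def\Id{\mathrm{Id}}
\def\erf{\mathrm{erf}}
\def\bbE{\mathbb{E}}
\def\bbR{\mathbb{R}}
\def\calN{\mathcal{N}}

\title{Guaranteed constant-factor bounds on the mixing information of multivariate Gaussian mixtures in almost linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropy of a Gaussian mixture is the average entropy of its components plus the mutual information between label and sample, and only the second term is hard to compute.
When the covariance matrices differ, the usual closed-form bounds can miss this term by a factor that grows with the number $k$ of components.
We give a deterministic algorithm that builds closed-form lower and upper bounds within a factor $O(1/\eta)$ of each other in $O(k^{1+\eta}d^3\log^4k)$ operations, for any $\eta\in(0,1]$ and any dimension $d$.
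Nothing is assumed about the weights, the separation of the means, or the conditioning of the covariance matrices.
No formula in the pairwise divergences of the components achieves a constant factor.
For equal covariances, where such divergences suffice, our trade-off between their number and the factor is optimal up to a constant.
The result extends to multivariate product mixtures of exponential, Rayleigh and Gamma distributions.
\end{abstract}

\section{Introduction}

Gaussian mixture models (GMMs) describe speech frames, tracked targets and the outputs of noisy channels, and many tasks on such signals call for their entropy.
Let $m(x)=\sum_{i=1}^kw_ip_i(x)$ be a mixture on $\bbR^d$ with weights $w_i>0$ and components $p_i=\calN(\mu_i,\Sigma_i)$, $\Sigma_i\succ0$.
Draw a label $J$ with law $w$ and then a sample $Y$ from $p_J$.
Writing $\KL(p:q)=\int p\log(p/q)$ for the Kullback-Leibler divergence, we have
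\begin{equation}\label{eq:dec}
H(m)=\sum_{i=1}^kw_iH(p_i)+I(m),\qquad I(m)=I(J;Y)=\sum_{i=1}^kw_i\KL(p_i:m).
\end{equation}
The entropies $H(p_i)=\frac12\log\det(2\pi e\Sigma_i)$ are explicit, so the whole difficulty lies in $I(m)$.
We call it the {\em mixing information}. It is also the generalized Jensen-Shannon divergence of the components.
It lies in $[0,\log k]$ and is invariant under affine changes of variable.
The entropy itself can have either sign, so $I(m)$ is the quantity for which a relative guarantee makes sense.

Monte-Carlo integration estimates $I(m)$ but certifies nothing.
Nielsen and Sun~\cite{NS} obtained guaranteed bounds on entropies and divergences of univariate mixtures from the upper envelope of the weighted components.
For Gaussians their method takes $O(k\log k)$ time and leaves an additive gap $\log k$ on the entropy.
They point out that it does not carry over usefully to higher dimensions.
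In arbitrary dimension, one has the overlap bound and the splitting method of Huber et al.~\cite{Huber}, recent overlap-based approximations~\cite{Lee}, arbitrarily tight bounds for isotropic mixtures~\cite{MK}, and error estimates for well-separated components~\cite{Furuya}.
The closest earlier results are the pairwise bounds of Haussler and Opper~\cite{HO} and of Kolchinsky and Tracey~\cite{KT} (see also~\cite{Hershey}):
\begin{equation}\label{eq:pair}
-\sum_iw_i\log\sum_jw_je^{-B(p_i,p_j)}\ \le\ I(m)\ \le\ -\sum_iw_i\log\sum_jw_je^{-\KL(p_i:p_j)},
\end{equation}
where $B(p,q)=-\log\int\sqrt{pq}$ is the Bhattacharyya distance.
They need $k^2$ divergences.
If all covariances are equal, then $\KL=4B$ and the two sides are within a factor $4$.
Otherwise their ratio is unbounded.
To our knowledge, no deterministic polynomial-time algorithm was known to approximate $I(m)$ within a constant factor for general GMMs.

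In this work we give one, and it is asymptotically faster in $k$ than evaluating~\eqref{eq:pair}.
We count real arithmetic operations, comparisons and evaluations of $\exp$, $\log$ and $\erf$ at unit cost, and charge $O(d^3)$ for a symmetric eigendecomposition.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ and a deterministic algorithm with the following property.
Given $\eta\in(0,1]$ and any mixture $m$ of $k\ge2$ Gaussians on $\bbR^d$, it performs $O(k^{1+\eta}d^3\log^4k)$ operations and returns a number $U$ with
$$
\frac{\eta}{C}\,U\ \le\ I(m)\ \le\ U .
$$
\end{theorem}

By~\eqref{eq:dec}, this gives guaranteed lower and upper bounds on $H(m)$.
The guarantee is purely multiplicative, so it remains meaningful when $I(m)$ is exponentially small.

The obstacle is that a direction in which $p_i$ has $\lambda\gg1$ times the variance of $p_j$ adds about $\lambda/2$ to $\KL(p_i:p_j)$, but only about $\frac14\log\lambda$ to $B(p_i,p_j)$.
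Either value can be the relevant one, depending on how these {\em wide directions} are arranged across the mixture.
We group the components around a few centers by Bhattacharyya distance.
In the frame of each center, we then cut the wide directions into elementary intervals.
A bound on $B$ limits both the number of pieces and the information lost.
The pieces form a mixture with identity covariance, which we bound by grouping once more.

The paper has the following plan.
Section~\ref{sec:group} describes the grouping step.
Section~\ref{sec:split} describes the splitting step, proves Theorem~\ref{thm:main}, and treats other component families.
Section~\ref{sec:limits} gives two lower bounds, and Section~\ref{sec:concl} concludes.
Appendix~\ref{sec:app} proves an inequality needed for very small weights.

\section{A generic grouping algorithm\label{sec:group}}

Let $\Theta$ be a label, not necessarily discrete, and let $Y$ have density $p_\Theta$ given $\Theta$.
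We use four standard inequalities (see~\cite{CT,HO}).
For all densities $p,q,q_\theta$, random variables $\Gamma$, probability laws $P,Q$ and functions $g$,
\begin{align}
I(\Theta;Y)&\le\bbE\,\KL(p_\Theta:q),\label{eq:code}\\
I(\Theta;Y)&\le I(\Theta;\Gamma)+I(\Theta;Y\mid\Gamma),\label{eq:chain}\\
\KL(p:\bbE\,q_\Theta)&\le-\log\bbE\,e^{-\KL(p:q_\Theta)},\label{eq:var}\\
-\log\bbE_Pe^{-g}&\le\KL(Q:P)+\bbE_Q\,g.\label{eq:gibbs}
\end{align}
For Gaussians, with $\bar\Sigma=(\Sigma+\Sigma')/2$,
\begin{equation}\label{eq:B}
B\big(\calN(\mu,\Sigma),\calN(\mu',\Sigma')\big)=\frac18(\mu-\mu')^\top\bar\Sigma^{-1}(\mu-\mu')+\frac12\log\frac{\det\bar\Sigma}{\sqrt{\det\Sigma\det\Sigma'}},
\end{equation}
and both terms are nonnegative. We write
$$
B_{ij}=B(p_i,p_j),\qquad K_{ij}=e^{-B_{ij}},\qquad s_i=\sum_jw_jK_{ij},\qquad \Lambda(m)=-\sum_iw_i\log s_i .
$$
We need the lower bound in~\eqref{eq:pair} in the following coupling form.

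\begin{lemma}\label{lem:pair}
Suppose that the densities $p_\theta$ are positive and $I(\Theta;Y)<\infty$.
Let $\Theta'$ be a conditionally independent copy of $\Theta$ given $Y$. Then
$$
I(\Theta;\Theta')+\bbE\,B(p_\Theta,p_{\Theta'})\le I(\Theta;Y).
$$
In particular, $\Lambda(m)\le I(m)$.
\end{lemma}

\begin{proof}
Let $q$ be the density of $Y$.
The pair $(\Theta,\Theta')$ has density $r=\int p_\theta p_{\theta'}/q$ with respect to the product of its marginals.
Given the pair, $Y$ has density $g=p_\theta p_{\theta'}/(qr)$.
By symmetry,
$$
I(\Theta;Y)=\bbE\log\frac{\sqrt{p_\Theta p_{\Theta'}}}{q}(Y)=\bbE\log r+\bbE\log\frac{g}{\sqrt{p_\Theta p_{\Theta'}}}(Y).
$$
The first term is $I(\Theta;\Theta')$.
The second is at least $\bbE\,B(p_\Theta,p_{\Theta'})$ by Jensen's inequality.
For the last claim, take $\Theta=J$, apply~\eqref{eq:gibbs} with $P=w$, $g(j)=B_{ij}$ and $Q$ the law of $J'$ given $J=i$, and average over $i$.
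\end{proof}

\subsection{Choosing a few centers}

Computing all the sums $s_i$ takes quadratic time, so we first replace $w$ by a sparse vector.
We derandomize the sampling argument of Maurey and of Inaba et al.~\cite{Inaba} inside a merge-and-reduce tree~\cite{BS}.
Related compressions of kernel sums appear in~\cite{Phillips,YZ}.
The version below has a one-sided {\em relative} error, which matters when $I(m)$ is small.

\begin{lemma}\label{lem:compress}
Let $\delta\in(0,1]$ and $N=\lceil4\delta^{-2}\log_2^2(2k)\rceil$.
With $O(kN)$ evaluations of $B$ and $O(kN)$ other operations, one can find a probability vector $v$ with at most $N$ nonzero entries such that
$$
1-\sum_cv_cK_{ic}\le(1+\delta)(1-s_i)\qquad\text{for every }i.
$$
\end{lemma}

\begin{proof}
If $k\le N$, take $v=w$.
Otherwise, consider the unit vectors $\phi_i=\sqrt{p_i}$ of $L^2(\bbR^d)$, whose inner products are the $K_{ij}$.
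For a probability vector $\pi$, put $f_\pi(z)=\sum_j\pi_j\|\phi_j-z\|^2$.

Suppose first that $\pi$ has at most $2N$ atoms.
Let $a=\sum_j\pi_j\phi_j$ and $V=f_\pi(a)$.
Draw $j_1,\dots,j_N$ independently from $\pi$, let $\pi'$ be their empirical law, and set
$$
y_l=\phi_{j_l}-a,\qquad \bar y=\frac1N\sum_ly_l,\qquad F=\frac1N\sum_l\|y_l\|^2+\sqrt N\,\|\bar y\|^2 .
$$
Then $\bbE F=(1+N^{-1/2})V$.
Given the first $t$ draws, the conditional expectation of $F$ is
$$
N^{-1}\sum_{l\le t}\|y_l\|^2+N^{-3/2}\Big\|\sum_{l\le t}y_l\Big\|^2
$$
plus a term that does not depend on these draws.
Choosing each $j_t$ to minimize this expression yields $F\le(1+N^{-1/2})V$.
It costs $O(N^2)$ operations once the Gram matrix of the atoms is known.
For every $z$, we have $2\langle\bar y,a-z\rangle\le\sqrt N\|\bar y\|^2+N^{-1/2}\|a-z\|^2$, and therefore
$$
f_{\pi'}(z)\le F+(1+N^{-1/2})\|a-z\|^2\le(1+N^{-1/2})f_\pi(z).
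$$

Now cut the components into $\lceil k/N\rceil$ blocks of size at most $N$, and merge the blocks along a balanced binary tree.
At each node, mix the probability vectors of the two children in proportion to their total weights, and reduce the result as above.
There are $O(k/N)$ nodes and at most $\log_2(2k)$ levels.
Since $f_\pi$ is linear in $\pi$, the vector $v$ at the root satisfies $f_v\le e^{\delta/2}f_w\le(1+\delta)f_w$.
Evaluate this at $z=\phi_i$ and use $\|\phi_c-\phi_i\|^2=2(1-K_{ic})$.
\end{proof}

\subsection{Grouping the components}

Fix $\beta\in(0,1]$, and set $\epsilon=k^{-\beta}/3$ and $\delta=\epsilon/3$.
Compute $v$ by Lemma~\ref{lem:compress}, and call the indices in its support {\em centers}. Put
$$
\tilde K_{ic}=K_{ic}\,1\{K_{ic}\ge\delta\},\qquad \tilde s_i=\sum_cv_c\tilde K_{ic}.
$$
Call $i$ {\em isolated} if $\tilde s_i<\epsilon^2$, and {\em regular} otherwise.

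A regular component $i$ is shared among the centers with probabilities $P(c\mid i)=v_c\tilde K_{ic}/\tilde s_i$.
Let $W_{ic}=w_iP(c\mid i)$ and $W_c=\sum_iW_{ic}$.
Each center with $W_c>0$ has a {\em group} $m_c=\sum_i(W_{ic}/W_c)\,p_i$.
Every member of this group satisfies $B_{ic}\le\log(1/\delta)$. Define
$$
G=-\sum_{i\text{ regular}}w_i\log\tilde s_i,\qquad \bar B_c=\sum_i\frac{W_{ic}}{W_c}B_{ic},\qquad \bar B=\sum_cW_c\bar B_c .
$$

The isolated components are bounded one at a time.
Let $\rho$ be their total weight, and let $p_*$ be a component of largest weight $w_*\ge1/k$. Define
$$
u_i=\min\Big\{\log\frac1{w_i},\ \KL(p_i:p_*)+\log\frac1{w_*}\Big\},\qquad U_0=\rho+\sum_{i\text{ isolated}}w_iu_i .
$$
All these quantities take $O(k^{1+2\beta}\log^2(2k))$ divergence evaluations.
They reduce the mixture to its groups, in the following sense.

\begin{lemma}\label{lem:group}
We have
\begin{equation}\label{eq:groupup}
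I(m)\le U_0+G-\bar B+\sum_cW_cI(m_c).
\end{equation}
Conversely,
$$
\sum_cW_cI(m_c)\le I(m),\qquad \bar B\le G\le2I(m),\qquad U_0\le\frac{16}{\beta}I(m).
$$
\end{lemma}

\begin{proof}
Write $I=I(m)$. The definition of $P(c\mid i)$ gives
\begin{equation}\label{eq:rate}
G-\bar B=\sum_{i\text{ regular}}w_i\,\KL\big(P(\cdot\mid i):v\big)\ge0 .
\end{equation}

{\em The upper bound.}
Since $m\ge w_ip_i$ and $m\ge w_*p_*$, we have $\KL(p_i:m)\le u_i$.
If $\rho=1$, this proves~\eqref{eq:groupup}.
Otherwise, let $m_{\rm r}$ be the normalized mixture of the regular components.
From $m\ge(1-\rho)m_{\rm r}$ and $-(1-\rho)\log(1-\rho)\le\rho$, we get
$$
\sum_{i\text{ regular}}w_i\KL(p_i:m)\le(1-\rho)I(m_{\rm r})+\rho .
$$
Apply~\eqref{eq:chain} to $m_{\rm r}$, with $\Gamma$ drawn from $P(\cdot\mid J)$.
By~\eqref{eq:code} and~\eqref{eq:rate}, $(1-\rho)I(J;\Gamma)\le G-\bar B$.
Also $(1-\rho)I(J;Y\mid\Gamma)=\sum_cW_cI(m_c)$.
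This proves~\eqref{eq:groupup}.

{\em The groups.}
By~\eqref{eq:code} with $q=m$, $\sum_cW_cI(m_c)\le\sum_{i,c}W_{ic}\KL(p_i:m)\le I$.

{\em The term $G$.}
The centers with $K_{ic}<\delta$ have $v$-mass at most $1-\tilde s_i$.
They therefore contribute at most $\delta(1-\tilde s_i)$ to $\sum_cv_cK_{ic}$.
Lemma~\ref{lem:compress} then gives $(1-\delta)(1-\tilde s_i)\le(1+\delta)(1-s_i)$.
As $(1+\delta)/(1-\delta)\le1+\epsilon$, it follows that
$$
s_i\le\frac{\tilde s_i+\epsilon}{1+\epsilon}.
$$
For regular $i$ the right-hand side is at most $\sqrt{\tilde s_i}$, because $(\sqrt{\tilde s_i}-1)(\sqrt{\tilde s_i}-\epsilon)\le0$.
For isolated $i$ it is at most $\epsilon$.
All terms of $\Lambda(m)$ are nonnegative, so Lemma~\ref{lem:pair} yields
\begin{equation}\label{eq:rho}
G\le2I,\qquad \rho\,(1+\beta\log k)\le\rho\log(1/\epsilon)\le I .
\end{equation}

{\em The term $U_0$.}
If $I=0$, then $\rho=0$ and $U_0=0$.
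Otherwise, put $T=\log\frac1{kI}$.
The squared Hellinger distance satisfies $\|\sqrt m-\sqrt{p_*}\|^2\le\KL(p_*:m)\le kI=e^{-T}$.
Lemma~\ref{lem:trunc} of the appendix therefore gives
$$
\min\{\KL(p_i:p_*),T\}\le5\,\KL(p_i:m)+9 .
$$
Since $\log\frac1{w_i}=T+2\log k+\log\frac I{kw_i}$, we obtain
$$
u_i\le5\,\KL(p_i:m)+9+2\log k+\max\Big\{0,\log\frac{I}{kw_i}\Big\}.
$$
Multiply by $w_i$, use $w_i\log\frac I{kw_i}\le\frac I{ek}$, and sum over the isolated indices.
With~\eqref{eq:rho}, this gives
$$
U_0\le(5+1/e)I+\rho\,(10+2\log k)\le(5+1/e+10/\beta)I\le16I/\beta. \qedhere
$$
\end{proof}

Suppose now that all covariances are equal.
Then $\KL=4B$, and~\eqref{eq:code} with $q=p_c$ gives $I(m_c)\le4\bar B_c$.
Lemma~\ref{lem:group} thus finishes the job in this case.

\begin{corollary}\label{cor:equal}
If all covariances are equal, then $I(m)\le U_0+4G\le(24/\beta)I(m)$.
This bound uses only the weights and $O(k^{1+2\beta}\log^2(2k))$ Mahalanobis distances between means.
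\end{corollary}

\section{Bounding a group by splitting its wide directions\label{sec:split}}

Fix a group $m_c$.
By an affine change of variable, which preserves $I$ and $B$, we may assume that $p_c=\calN(0,\Id)$.
In this section $J$ and $Y$ denote the label and the sample of $m_c$. Put
$$
b(\lambda)=\frac12\log\frac{1+\lambda}{2\sqrt\lambda},\qquad \kappa(\lambda)=\frac{\lambda-1-\log\lambda}2 .
$$
By~\eqref{eq:B}, $B_{jc}\ge\sum_\lambda b(\lambda)$, where the sum runs over the eigenvalues of $\Sigma_j$ with multiplicity.

We record some elementary estimates.
The function $b$ increases on $[1,\infty)$, with $b(4)>1/9$ and $b(\lambda)\ge\frac14\log(\lambda/4)$. Hence
\begin{equation}\label{eq:wide}
1\le9\,b(\lambda),\qquad \tfrac12\log(\lambda/4)\le2\,b(\lambda),\qquad \log\lambda\le17\,b(\lambda)\qquad(\lambda>4).
\end{equation}
As functions of $t=\log\lambda$, both $\kappa$ and $b$ vanish at $t=0$ together with their first derivatives.
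The ratio of their second derivatives is $(1+\lambda)^2$, which is at most $25$ for $\lambda\le4$. Therefore
\begin{equation}\label{eq:narrow}
\kappa(\min\{\lambda,4\})\le25\,b(\lambda)\qquad(\lambda>0).
\end{equation}

\subsection{Elementary intervals}

Call an eigenvalue $\lambda$ of $\Sigma_j$ {\em wide} if $\lambda>4$, and let $e_\lambda$ be the corresponding vector of an orthonormal eigenbasis.
Let $S_j$ be $\Sigma_j$ with its wide eigenvalues lowered to $4$.
We can generate the sample as
$$
Y=X+S_J^{1/2}\zeta,\qquad X=\mu_J+\sum_{\lambda\text{ wide}}\xi_\lambda e_\lambda ,
$$
where, given $J$, the variables $\zeta\sim\calN(0,\Id)$ and $\xi_\lambda\sim\calN(0,\lambda-4)$ are independent.
Regard $\Theta=(J,X)$ as a refined label.
By~\eqref{eq:wide}, this refinement costs little:
\begin{equation}\label{eq:refine}
I(m_c)\le I(\Theta;Y)=I(m_c)+\frac12\,\bbE\log\frac{\det\Sigma_J}{\det S_J}\le I(m_c)+2\bar B_c .
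\end{equation}

For each wide $\lambda$, put $R=\lfloor\lambda\rfloor-2>\lambda-4$.
Cut the real line at $-R,-R+2,\dots,R$ into $\lfloor\lambda\rfloor$ {\em elementary intervals}.
Replace $\xi_\lambda$ by its conditional mean $\hat\xi_\lambda$ on the interval that contains it, and let $\hat X$ be the resulting vector.
It is a function of $\Theta$.
With $\sigma^2=\lambda-4$, an interval $(x_1,x_2)$ has mass and conditional mean
$$
M=\frac12\Big[\erf\Big(\frac{x_2}{\sqrt2\sigma}\Big)-\erf\Big(\frac{x_1}{\sqrt2\sigma}\Big)\Big],\qquad
\frac{\sigma}{\sqrt{2\pi}\,M}\Big(e^{-x_1^2/2\sigma^2}-e^{-x_2^2/2\sigma^2}\Big).
$$
The law $\hat m_c$ of $\hat X+\zeta$ is thus an explicit finite GMM with identity covariance.
It has one component for each choice of $j$ and of elementary intervals.

The conditional mean has smaller mean squared error than rounding to the midpoint of a bounded interval, or to $\pm R$ in the tails.
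Since $\max\{|x|-R,0\}\le x^2/(4R)$, we get
$$
\bbE(\xi_\lambda-\hat\xi_\lambda)^2\le1+\frac{3\sigma^4}{16R^2}\le\frac{19}{16}\le11\,b(\lambda).
$$
Summing over the wide eigenvalues gives
\begin{equation}\label{eq:Delta}
\Delta:=\bbE|X-\hat X|^2\le11\bar B_c .
\end{equation}
We can now compare the two mixtures.

\begin{lemma}\label{lem:split}
Component $j$ is split into at most $e^{17B_{jc}}$ pieces, and
$$
I(m_c)\le31\bar B_c+4I(\hat m_c),\qquad I(\hat m_c)\le32I(m_c)+108\bar B_c .
$$
\end{lemma}

\begin{proof}
The number of pieces is $\prod_{\lambda\text{ wide}}\lfloor\lambda\rfloor$, which is at most $e^{17B_{jc}}$ by~\eqref{eq:wide}.

{\em First inequality.}
Let $f(x)=-\log\bbE\,e^{-|x-\hat X|^2/2}$.
By~\eqref{eq:narrow},
$$
\KL\big(\calN(x,S_j):\calN(x',\Id)\big)\le25B_{jc}+\tfrac12|x-x'|^2 .
$$
Apply~\eqref{eq:code} with $q=\hat m_c$, and then~\eqref{eq:var}. This gives
$$
I(m_c)\le I(\Theta;Y)\le25\bar B_c+\bbE f(X).
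$$
The function $f(x)-|x|^2/2$ is concave, because log-sum-exp is convex.
Since $\hat X$ is a conditional expectation of $X$, Jensen's inequality gives $\bbE f(X)\le\bbE f(\hat X)+\Delta/2$.
A second use of Jensen's inequality gives $f(x)\le-4\log\bbE\,e^{-|x-\hat X|^2/8}$.
Hence $\bbE f(\hat X)\le4\Lambda(\hat m_c)\le4I(\hat m_c)$ by Lemma~\ref{lem:pair}.
Conclude with~\eqref{eq:Delta}.

{\em Second inequality.}
Let $\Theta'=(J',X')$ be a conditionally independent copy of $\Theta$ given $Y$, and let $\hat X'$ be its rounded vector.
Since $S_j\preceq4\,\Id$ for all $j$, formula~\eqref{eq:B} gives $B(p_\Theta,p_{\Theta'})\ge|X-X'|^2/32$.
By Lemma~\ref{lem:pair},
\begin{equation}\label{eq:coupling}
I(\Theta;\Theta')+\frac1{32}\,\bbE|X-X'|^2\le I(\Theta;Y).
\end{equation}
The labels $\Theta$ and $\Theta'$ have the same law, so the triangle inequality in $L^2$ gives
$$
\bbE|\hat X-\hat X'|^2\le2\,\bbE|X-X'|^2+8\Delta .
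$$
Let $\zeta'\sim\calN(0,\Id)$ be independent of $(\Theta,\Theta')$, so that $I(\hat m_c)=I(\Theta;\hat X+\zeta')$.
Apply~\eqref{eq:chain} with $\Gamma=\Theta'$.
Then apply~\eqref{eq:code} conditionally on $\Theta'$, with $q=\calN(\hat X',\Id)$. We obtain
$$
I(\hat m_c)\le I(\Theta;\Theta')+\tfrac12\bbE|\hat X-\hat X'|^2\le32\,I(\Theta;Y)+4\Delta .
$$
By~\eqref{eq:refine} and~\eqref{eq:Delta}, this is at most $32I(m_c)+(64+44)\bar B_c$.
\end{proof}

\subsection{The complete algorithm}

Given $m$ and $\eta$, proceed as follows.
\begin{enumerate}
\item Group $m$ with $\beta=\eta/60$, obtaining $U_0$, $G$, the weights $W_c$ and the groups $m_c$.
\item Split each group $m_c$, in the frame of its center, into $\hat m_c$.
\item Apply Corollary~\ref{cor:equal} to each $\hat m_c$ with parameter $\beta'=\eta/4$, and call the resulting bound $\hat U_c$.
\end{enumerate}
Return
\begin{equation}\label{eq:U}
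\boxed{\,U=U_0+31\,G+4\sum_cW_c\hat U_c\,.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $I=I(m)$.
By~\eqref{eq:groupup}, Lemma~\ref{lem:split} and $\bar B\le G$,
$$
I\le U_0+G+30\bar B+4\sum_cW_cI(\hat m_c)\le U .
$$
Conversely, Lemmas~\ref{lem:group} and~\ref{lem:split} give $\sum_cW_cI(\hat m_c)\le32I+108\bar B\le248I$.
With Corollary~\ref{cor:equal}, it follows that
$$
U\le\Big(\frac{16}\beta+62+4\cdot\frac{24}{\beta'}\cdot248\Big)I\le\frac{10^5}\eta\,I .
$$

It remains to count operations.
There are $N=O(k^{2\beta}\log^2k)$ centers, and Step 1 costs $O(kNd^3)$.
In Step 2, each pair of a component and a center needs one eigendecomposition.
It produces at most $\delta^{-17}=O(k^{17\beta})$ pieces, each at cost $O(d^2)$.
So every $\hat m_c$ has $O(k^{1+17\beta})$ components, and Step 3 costs $O(Nk^{(1+17\beta)(1+2\beta')}d\log^2k)$.
The largest exponent of $k$ is $1+19\beta+2\beta'+34\beta\beta'$, which is at most $1+\eta$.
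\end{proof}

\subsection{Another formula, without discretization}

Most of the constant $10^5$ is the price of speed and of rounding.
To see this, take $v=w$ and $P(c\mid i)=w_cK_{ic}/s_i$, treat every component as regular, and do not round $X$.
For each group, put
$$
\Psi_c=-\bbE_X\log\bbE_{X''}\,e^{-|X-X''|^2/2},
$$
where $X''$ is an independent copy of $X$.

Now $G=\Lambda(m)$, and the proof of Lemma~\ref{lem:group} gives~\eqref{eq:groupup} with $U_0=0$.
It also gives $\bar B\le\Lambda(m)\le I(m)$ and $\sum_cW_cI(m_c)\le I(m)$.
Inequalities~\eqref{eq:code}, \eqref{eq:var} and~\eqref{eq:narrow} give $I(m_c)\le25\bar B_c+\Psi_c$.
In the other direction, \eqref{eq:gibbs}, \eqref{eq:coupling} and~\eqref{eq:refine} give
$$
\Psi_c\le I(\Theta;\Theta')+\tfrac12\bbE|X-X'|^2\le16I(m_c)+32\bar B_c .
$$
We conclude that every GMM, in every dimension, satisfies
$$
I(m)\ \le\ 25\,\Lambda(m)+\sum_cW_c\Psi_c\ \le\ 73\,I(m).
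$$
The first term is the classical pairwise bound.
The second, a Euclidean functional of the means and the wide directions, supplies what that bound misses.

\subsection{Case studies}

\subsubsection{The case of exponential and Rayleigh mixtures}

Suppose that each component is a product of $d$ Rayleigh distributions with arbitrary scales.
A Rayleigh variable is the norm of a centered isotropic Gaussian vector in $\bbR^2$, and this norm is sufficient for the scale.
So $I(m)$ equals the mixing information of a GMM on $\bbR^{2d}$, and Theorem~\ref{thm:main} applies.
Products of exponential distributions reduce to this case by taking square roots.

\subsubsection{The case of Gamma mixtures}

Suppose that each component is a product of Gamma distributions with arbitrary scales.
The shapes $\alpha_1,\dots,\alpha_d\ge1/4$ are common to all components.
Write $I_\alpha$ for the mixing information, and let $\alpha'_l=\lceil2\alpha_l\rceil/2\in[\alpha_l,2\alpha_l]$.
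By sufficiency of squared norms, $I_{\alpha'}$ is the mixing information of a GMM in dimension $\sum_l2\alpha'_l$.

Multiplying a Gamma variable by an independent Beta variable lowers its shape.
Adding two conditionally independent samples doubles the shape.
Data processing therefore gives $I_\alpha\le I_{\alpha'}\le I_{2\alpha}\le2I_\alpha$.
Running the algorithm on the Gaussian mixture bounds $I_\alpha$ within a factor $2C/\eta$.

\section{Limits of pairwise bounds\label{sec:limits}}

Splitting looks at several components in one common frame, and something of this kind is necessary.
Call a rule {\em pairwise} if its output depends only on the weights and on each pair $(p_i,p_j)$ up to a volume-preserving linear change of variable.
This covers all formulas in the entropies $H(p_i)$, the overlaps $\int p_ip_j$ and the $f$-divergences between components.

\begin{proposition}
Suppose that a pairwise rule returns bounds $L\le I(m)\le U$ for every GMM.
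For each $k\ge3$, there is a $k$-component GMM on which $L\le\frac32\log\log k$ and $U\ge\log k-4$.
\end{proposition}

\begin{proof}
Let $d=k$ and $\lambda=\log^3k$, and take equal weights and zero means.
Let $m^+$ have covariances $\Sigma_j=\Id+(\lambda-1)e_je_j^\top$, and let $m^-$ have covariances $\Sigma_j^{-1}$.
For $i\ne j$, swapping coordinates $i,j$ and dividing both by $\sqrt\lambda$ maps the pair $(p_i^+,p_j^+)$ to $(p_i^-,p_j^-)$.
For $i=j$, dividing coordinate $i$ by $\lambda$ does the same.
All these maps have determinant $\pm1/\lambda$.
So the rule gives the same output on $m^+$ and on the dilation of $m^-$ by $\lambda^{1/k}$.

By~\eqref{eq:code} with $q=\calN(0,\Id)$, we have $I(m^-)\le\kappa(1/\lambda)\le\frac12\log\lambda$.
In $m^+$, decode $J$ as the coordinate of largest modulus.
Comparing each coordinate with the threshold $2\sqrt{\log k}$ shows that the error probability is at most $2/\log k+2/k$.
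Fano's inequality then gives $I(m^+)\ge\log k-4$.
\end{proof}

For equal covariances, Corollary~\ref{cor:equal} with $\beta=\eta/2$ achieves the factor $48/\eta$ from $O(k^{1+\eta}\log^2k)$ distances.
This dependence on $\eta$ cannot be improved in that model.

\begin{proposition}
Consider a deterministic algorithm that sees an equal-weight GMM with identity covariance on $\bbR^k$ only through at most $k^{1+\eta}$ distances $|\mu_i-\mu_j|$.
If it always returns bounds $L\le I(m)\le U$, then on some input
$$
U\ge\log(k/2)\qquad\text{and}\qquad L\le1+\log(2k^\eta+1).
$$
For fixed $\eta$, its ratio is therefore at least $(1-o(1))/\eta$.
\end{proposition}

\begin{proof}
Run the algorithm on the means $\mu_i=Re_i$, where $R=2\sqrt{\log k}$.
Here $s_i\le2/k$, so $U\ge I(m)\ge\Lambda(m)\ge\log(k/2)$.
Color the graph of queried pairs greedily, with colors $\chi(i)\le\deg(i)+1$.
The means $Re_{\chi(i)}$ give the same answers, and hence the same output.
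Their mixing information is at most $H(\chi(J))\le1+\log\bbE\chi(J)\le1+\log(2k^\eta+1)$.
\end{proof}

\section{Concluding remarks and perspectives\label{sec:concl}}

The mixing information of an arbitrary Gaussian mixture can be certified within a constant factor, deterministically, in time almost linear in the number of components.
The constant depends neither on the dimension nor on any parameter of the mixture.
The same bounds enclose the divergence to a single Gaussian $q$, since $\KL(m:q)=\sum_iw_i\KL(p_i:q)-I(m)$.

The result has three limitations.
First, it is asymptotic: the constants in the ratio and in the running time are large, and we have not optimized them.
Second, we do not obtain a factor $1+\varepsilon$.
Meka's deterministic scheme for suprema of Gaussian processes~\cite{Meka} suggests dimension reduction, but we do not know how to control it for arbitrarily thin components.
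Third, we do not bound the cross-entropy of two different mixtures.
Lemma~\ref{lem:pair} relies on the sample being drawn from the very mixture that appears inside the logarithm.
A comparable guarantee for $\KL(m:m')$ would need a further idea.

\appendix

\section{Truncating a Gaussian log-likelihood ratio\label{sec:app}}

\begin{lemma}\label{lem:trunc}
Let $p,q$ be Gaussian densities, and let $m$ be any density with $\|\sqrt m-\sqrt q\|^2\le e^{-T}$. Then
$$
\min\{\KL(p:q),T\}\le5\,\KL(p:m)+9 .
$$
\end{lemma}

\begin{proof}
Put $D=\KL(p:q)$.
We may assume that $D>9$, $T>0$, $q=\calN(0,\Id)$ and $p=\calN(\mu,\Sigma)$.
Then $D=D_0+D_1$, where $D_0=\sum_\lambda\kappa(\lambda)$ and $D_1=|\mu|^2/2$.
Under $p$, the function $\ell=\log(p/q)$ has mean $D$ and variance $\frac12\sum_\lambda(\lambda-1)^2+\mu^\top\Sigma\mu$.

We claim that $|\lambda-1|\le2\sqrt{\kappa(\lambda)}+2\kappa(\lambda)$.
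For $\lambda\le1$, this follows from $\kappa(\lambda)\ge(\lambda-1)^2/4$.
For $\lambda>1$, put $t=\sqrt{\kappa(\lambda)}$.
Since $\log(1+2t+2t^2)\le2t$, we have $\kappa(1+2t+2t^2)\ge\kappa(\lambda)$, and $\kappa$ increases on $[1,\infty)$.
This proves the claim. Consequently,
$$
\mathrm{Var}_p\,\ell\le2D_0(1+\sqrt{D_0})^2+2D_1(1+2\sqrt{D_0}+2D_0)\le2D(1+\sqrt D)^2\le4D^2,
$$
and so $\bbE_p\ell^2\le5D^2$.

Let $g=\min\{\max\{\ell,0\},T\}$.
For $t\in[0,1]$, we have $g\ge t\ell-t^2\ell^2/(4T)$ pointwise.
Choosing $t=\min\{1,2T/(5D)\}$ gives $\bbE_pg\ge\min\{D,T\}/5$.
On the other hand, $e^g\le1+\min\{p/q,e^T\}$ and $m\le2q+2(\sqrt m-\sqrt q)^2$.
Hence $\int e^gm\le1+2+2=5$.
Inequality~\eqref{eq:gibbs}, applied to $-g$, gives $\KL(p:m)\ge\bbE_pg-\log5$.
Since $5\log5<9$, the lemma follows.
\end{proof}

\end{document}
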